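# A Square-Root Law for the Samples Needed by Hyperplane–Conjunction Networks, in Dimensions Two and Three or with Two-Input Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-class networks with $d$ inputs, $n$ threshold nodes in the first hidden layer, $M$ conjunction nodes in the second (one for each convex cluster), and a threshold output. For $d=2$ and $d=3$, we show that the VC dimension, which governs the number of samples needed for learning, is $\min\{nM,\sqrt{Mn^d},n^d\}$ up to a polylogarithmic factor. The same holds in every fixed dimension $d\ge2$ if each first-layer node reads at most two inputs. For unrestricted first layers in fixed dimension $d\ge4$ we prove the lower bound, but our upper bound does not match it when $M$ lies well between $n^{d-2}$ and $n^d$.

The three-dimensional case comes from a geometric theorem: any $M$ convex polytopes in an arrangement of $n$ planes have $O(\sqrt{Mn^3}\log^{3/2}n)$ distinct vertices. This closes, up to the logarithmic factor, a gap left by Aronov and Dey.

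## 1 Introduction

A classical account of networks with two hidden layers assigns a task to each layer [16]. The first hidden layer draws hyperplanes, the second combines halfspaces into convex clusters, and the output combines clusters into classes. Mehrotra, Mohan and Ranka [19] asked how the number of samples needed by such a network depends on the dimension $d$, the number of hyperplanes $n$, and the number of clusters $M$. They assumed that each hyperplane segment needs its own boundary samples, counted the segments of an average region, and arrived at the estimate $\min(n,d)\,M$.

We take up their question for the standard measure of sample size, namely the number of random samples needed under the worst distribution. Two upper estimates are readily available: the number of connections, about $nM$, and the number of regions, about $n^d$. We show that both can be too large by a power of $n$ at the same time. The reason is that convex clusters cut from a shared set of hyperplanes cannot all have many corners of their own.

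Throughout, $d\ge2$, $n\ge2$, $M\ge1$, and logarithms have base 2. A **$(d,n,M)$-network** has three layers:

- first-layer nodes $h_i(x)=\mathbf 1[\langle a_i,x\rangle\ge b_i]$ for $1\le i\le n$, where $x\in\mathbb R^d$ and $a_i\ne0$;
- second-layer nodes $g_1,\dots,g_M$, each a conjunction in which every $h_i$ appears plain, negated, or not at all;
- an output node that accepts $x$ when $w_0+\sum_j w_jg_j(x)\ge0$.

All three layers are learned. The $a_i,b_i,w_j$ are real, and clusters may overlap.

Let $V(d,n,M)$ be the VC dimension of these networks, that is, the largest size of a point set on which they realize every labeling. For small $\varepsilon$ and $\delta$, learning to error $\varepsilon$ with confidence $1-\delta$ takes
$$\Theta\!\left(\frac{V(d,n,M)+\log(1/\delta)}{\varepsilon}\right)$$
samples when the labels come from such a network [13], [14]. We write $V^\vee$ for the VC dimension when the output is an OR of second-layer nodes. We write $V^{(2)}$ for the VC dimension of **two-input networks**, in which each $a_i$ has at most two nonzero coordinates.

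### 1.1 Main Results

Sections 2 and 3 count the distinct vertices of $M$ polytopes built on shared hyperplanes. Section 4 converts these counts into upper bounds on $V$ and gives the lower bounds. The proofs are in the appendix.

Put
$$\Phi_d(n,M)=\min\{\,nM,\ \sqrt{Mn^d},\ n^d\,\}.$$
The square-root term is the smallest when $n^{d-2}\le M\le n^d$. Implied constants are absolute unless marked with a subscript $d$. We prove the following.

1. In the plane, $V(2,n,M)=\Theta(n\sqrt M)$ for $\log^2n\le M\le n^2$. For all $M$, it lies between $\Omega(\Phi_2)$ and $O(\Phi_2+n\log n)$.

2. In three dimensions, $V(3,n,M)$ lies between $\Omega(\Phi_3)$ and $O(\Phi_3\log^2n)$.

3. For two-input networks in any dimension, $V^{(2)}(d,n,M)$ lies between $\Omega_d(\Phi_d)$ and $O_d(\Phi_d\log^{\lfloor d/2\rfloor}n)$.

4. For unrestricted first layers with $d\ge4$, $V(d,n,M)$ lies between $\Omega_d(\Phi_d)$ and $O_d(\min\{nM,\,n^{d-1}M^{1/d},\,n^d\}\log n)$. The middle term relies on the recent preprint [10].

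5. If the output must be an OR, all these lower bounds persist up to a factor $2^{O(\sqrt{\log n})}$.

6. Any $M$ convex polytopes in an arrangement of $n$ planes in $\mathbb R^3$ have $O(\sqrt{Mn^3}\log^{3/2}n)$ distinct vertices.

### 1.2 Related Work

Cover [11] counted the dichotomies of one threshold node. Baum and Haussler [9] bounded the VC dimension of a threshold network by its number of weights times a logarithm. Maass [18] showed that this order can be attained with two hidden layers. Csikós, Mustafa and Kupavskii [12] proved that intersections of $n$ halfspaces have VC dimension $\Theta(nd\log n)$ for $d\ge4$.

Wang and Scott [22] allowed an arbitrary Boolean function after the first layer and obtained $O_d(n^d)$. Networks with a layer of soft conjunctions have been proposed for tabular data [1], with an analysis of the underlying Boolean formulas. None of these results gives a bound below $\min\{nM,n^d\}$ for our networks.

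When the $M$ polytopes are single regions of the arrangement, Agarwal and Aronov [2] determined their maximum number of facets. Aronov, Matoušek and Sharir [7] bounded their total number of faces by $\sqrt{Mn^d}$ times a power of $\log n$.

Overlapping polytopes were studied by Aronov and Dey [6]. For $M$ polytopes in $\mathbb R^3$ that share no vertices, they proved an upper bound of $O(n^2M^{1/3})$ faces. They also gave examples with $\Omega(\sqrt{Mn^3})$ faces for $n\le M\le n^3$. We know of no earlier improvement of the exponent in their upper bound.

The usual route to such bounds is to find a point or line that pierces many simplices [4]. Cao, Qi and Wang [10] recently determined the sharp exponent for point piercing. For $d=3$ it again gives $n^2M^{1/3}$. Their extremal examples are built from vectors with two nonzero coordinates. Thus Results 3 and 6 both need an argument other than point piercing.

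We borrow several tools:

- the signed decomposition of a polytope into cones [15], [21];
- the ranking of lines by slope, used to bound levels in arrangements [3];
- weighted halving, from online learning [17];
- long monotone paths in line arrangements [8];
- the max–min form of a piecewise linear function [20].

Lifting a planar example by a product with another arrangement is a standard device in lower bounds for many regions.

## 2 Arbitrary Hyperplanes

A **polytope in an arrangement** is a bounded set with nonempty interior that is an intersection of closed halfspaces bounded by hyperplanes of the arrangement. Other hyperplanes may pass through it. An arrangement is **simple** if hyperplanes with a common point always have linearly independent normals. Every polytope in a simple arrangement is a simple polytope.

We need to know both how many vertices $M$ polytopes have and how many bits identify them. For a given arrangement and a given $M$, a **$(B,K)$-cover** is a collection of at most $2^B$ sets, each consisting of at most $K$ vertices of the arrangement. We require that the vertices of any $M$ or fewer polytopes all lie in a single one of these sets.

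If $M$ polytopes never have more than $K$ distinct vertices, then all sets of at most $K$ vertices form an $(O(dK\log n),K)$-cover.

### 2.1 Number of Vertices in the Plane

The outer normals of a convex polygon make one full turn. A polygon therefore has few corners at which its normal skips many of the available directions. This familiar observation gives the vertex count below, and a short calculation gives the same bound on the number of bits.

**Theorem 1** *Every arrangement of $n$ lines has an $(O(n\sqrt M),O(n\sqrt M))$-cover.*

### 2.2 Number of Vertices in Three Dimensions

In three dimensions we try to predict the third plane at a vertex from the other two. Each pair of planes receives a short list of candidates, chosen before any polytope is known. The lists come from a lemma about finite sets.

Let $\mathcal S$ be a family of subsets of a finite set $W$. A **ladder** is a sequence $(S_1,x_1),\dots,(S_t,x_t)$ with $S_i\in\mathcal S$, $x_i\in W\setminus S_i$, and
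$$S_i\cup\{x_i\}\subseteq S_{i+1}\qquad(1\le i<t).$$

**Lemma 1** *Suppose $|\mathcal S|\le L$, where $L\ge2$, and let $k>0$. There are lists $\Lambda(S)\subseteq W$ of size at most $k$, one for each $S\in\mathcal S$, such that every ladder has at most*
$$1+\left(1+\frac{2|W|}{k}\right)\log L$$
*indices $i$ with $x_i\notin\Lambda(S_i)$.*

By convexity, all but two vertices of a polytope can be arranged into ladders whose ground sets have total size $O(n\log n)$. This gives the following theorem.

**Theorem 2** *For every arrangement of $n$ planes in $\mathbb R^3$ and every real $k>0$, there is a set $D$ of $O(n^2k\log n)$ vertices such that each polytope in the arrangement has at most $2+O((n/k)\log^2n)$ vertices outside $D$.*

**Corollary 1** *Any $M$ polytopes in an arrangement of $n$ planes have $O(\sqrt{Mn^3}\log^{3/2}n)$ distinct vertices. If no two share a vertex, the same bound holds for their total number of faces.*

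By the examples in [6], this is optimal up to the logarithmic factor for $n\le M\le n^3$.

### 2.3 Number of Vertices in Higher Dimensions

For unrestricted hyperplanes with $d\ge4$ we have only the bound given by piercing. It is a direct consequence of [10].

**Theorem 3** *For $d\ge4$, any $M$ polytopes in a simple arrangement of $n$ hyperplanes in $\mathbb R^d$ have $O_d(n^{d-1}M^{1/d})$ distinct vertices.*

## 3 Two-Input Hyperplanes

Suppose each normal has at most two nonzero coordinates. The $d$ normals at a vertex then form a graph on the coordinates. For each cycle of this graph we measure how far its slopes are from a degenerate choice, using ranks among all available slopes.

Few vertices of the arrangement are close to degeneracy, and one polytope has few vertices far from it. Balancing these two counts gives the square root in every dimension.

**Theorem 4** *Consider a simple arrangement of $n$ hyperplanes in $\mathbb R^d$ whose normals have at most two nonzero coordinates each. Any $M$ polytopes in it have*
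$$O_d\!\left(\sqrt{Mn^d}\,\log^{\lfloor d/2\rfloor-1}n\right)$$
*distinct vertices.*

## 4 Number of Samples Required

Vertices matter for learning because the indicator of a simple polytope is a signed sum of indicators of cones, one at each vertex. The cone can be chosen to depend only on the vertex and the arrangement. A vertex shared by many clusters therefore contributes just one degree of freedom to the output.

**Lemma 2** *If every simple arrangement of $n+2d$ hyperplanes in $\mathbb R^d$ has a $(B,K)$-cover, then*
$$V(d,n,M)=O(B+K+nd\log n).$$
*For the same bound on $V^{(2)}$, it suffices to consider arrangements whose normals have at most two nonzero coordinates.*

Let $R(n,d)=\sum_{i=0}^d\binom ni$ be the maximum number of regions formed by $n$ hyperplanes in $\mathbb R^d$, with $R(n,0)=1$. Part (a) below records the two standard estimates; the one involving $R$ appears in [22].

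**Theorem 5**

- (a) $V(d,n,M)=O(\min\{nM,R(n,d)\}+nd\log n)$.
- (b) $V(2,n,M)=O(n\sqrt M+n\log n)$.
- (c) $V(3,n,M)=O(\sqrt{Mn^3}\log^2n)$.
- (d) $V^{(2)}(d,n,M)=O_d(\sqrt{Mn^d}\log^{\lfloor d/2\rfloor}n)$.
- (e) $V(d,n,M)=O_d(n^{d-1}M^{1/d}\log n)$ for $d\ge4$.

The lower bound starts with a small planar configuration in which about $\sqrt M$ lines and $M$ clusters store about $M$ labels. We place about $n/\sqrt M$ flattened copies along a parabola. One convex cluster can reach every copy and can be adjusted independently in each.

**Theorem 6** *Let $G=R(\lfloor n/2\rfloor,d-2)$ and $\Psi=\min\{nM,\,n\sqrt{MG},\,n^2G\}$. Then*
$$V(d,n,M)\ge\frac{\Psi}{256},\qquad V^\vee(d,n,M)\ge\frac{\Psi}{2^{O(\sqrt{\log n})}}.$$
*If $M\le G$, then $V^\vee(d,n,M)\ge nM/2$. All three bounds hold for two-input networks when $G$ is replaced by $(1+\lfloor n/(2d)\rfloor)^{d-2}$.*

Both values of $G$ are at least $(n/(2d))^{d-2}$, so $\Psi=\Omega_d(\Phi_d)$. Theorems 5 and 6 therefore give Results 1–5.

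They also settle a range in which $d$ may grow. One second-layer node realizes any intersection of $n$ halfspaces. Combining the lower bound of [12] with Theorems 5(a) and 6 gives the following.

**Corollary 2** *If $d\ge4$ and $M\le R(\lfloor n/2\rfloor,d-2)$, then $V(d,n,M)$ and $V^\vee(d,n,M)$ are both $\Theta(nM+nd\log n)$.*

Two examples illustrate the bounds. The chessboard of [19] has $M=a^d$ clusters and about $da$ hyperplanes. For fixed $d$, networks of this size have VC dimension $\Theta_d(M)$. This is a constant per cluster, in agreement with the estimate in [19]. By contrast, for fixed $d$ the ratio $V/M$ tends to infinity whenever $n\to\infty$ and $M=o(n^d)$.

The second example shows that the restriction to conjunctions is essential. Take $p$ vertical and $p$ horizontal lines that separate a $p\times p$ grid of points. Row and column indicators are affine functions of the first-layer outputs. An unrestricted threshold node can therefore select any subset of one row, and $p$ such nodes realize all labelings of the $p^2$ points. With $2p$ lines and $p$ conjunction nodes, the VC dimension is only $\Theta(p^{3/2})$.

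## 5 Concluding Discussion

We have determined the sample requirement of hyperplane–conjunction networks up to logarithmic factors in dimensions two and three, and in every fixed dimension for two-input networks. In these cases, and for $M\le n^d$, the VC dimension per cluster is about
$$\min\left\{n,\sqrt{R(n,d)/M}\right\}.$$
While clusters are few, each can make independent use of a constant fraction of the hyperplanes. Beyond about $n^{d-2}$ clusters, they must share corners or have fewer of them. From there until $M$ reaches about $n^d$, four times as many clusters need only about twice as many samples.

We have not proved the square-root upper bound for unrestricted hyperplanes when $d\ge4$. A polynomial gap remains for $M=n^\alpha$ with $d-2<\alpha<d$. The three-dimensional proof projects the normals to a plane and orders them by angle, and this order has no direct counterpart in higher dimensions. We conjecture that Theorem 4 holds without the restriction on normals, perhaps with a larger power of the logarithm. By Lemma 2, this would give the same sample law in every fixed dimension.

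## 6 Appendix

This appendix contains the proofs. We twice use the inequality
$$\sum_{0\le j\le y}\binom Nj\le\left(\frac{\mathrm eN}{y}\right)^y\qquad(0<y\le N).\tag{1}$$
It holds for real $y$, because $(y/N)^y$ times the left side is at most $(1+y/N)^N\le\mathrm e^y$.

### 6.1 Vertices in the Plane

**Proof of Theorem 1:** List the outer normals of the $m=2n$ halfplanes in counterclockwise order, breaking ties arbitrarily. A vertex of a polygon is determined by the ordered pair of outer normals of its two sides, taken counterclockwise. The **span** of this pair is the number of steps from the first normal to the second in the cyclic list. The spans of one polygon sum to $m$, and at most $m$ pairs have any given span.

Put $k=\lceil\sqrt M\rceil$. At most $mk$ pairs have span at most $k$, and we include their vertices in every set of the cover.

For $i\ge0$, at most $2^imk$ pairs have span in $(2^ik,2^{i+1}k]$. Any $M$ polygons use at most $Mm/(2^ik)\le mk/2^i$ of them. We form one set of the cover for each way of choosing at most $mk/2^i$ pairs from the $i$th range, for all $i$.

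Each set has at most $3mk$ vertices. By (1), the logarithm of the number of sets is at most
$$\sum_{i\ge0}\frac{mk}{2^i}\log(\mathrm e\,4^i)<7mk.\qquad\square$$

### 6.2 Vertices in Three Dimensions

**Proof of Lemma 1:** Put $\beta=(2/k)\log L$. For $S\in\mathcal S$ define
$$Z(S)=\sum_{T\in\mathcal S,\ T\supseteq S}2^{-\beta|T|}.$$
Let $p_S$ be the distribution that gives each such $T$ probability $2^{-\beta|T|}/Z(S)$.

The sum includes $T=S$, so $p_S(T)\le2^{-\beta|T\setminus S|}$. The entropy of $p_S$ is at most $\log L$. Hence
$$\beta\,\mathbb E|T\setminus S|\le\mathbb E\log\frac1{p_S(T)}\le\log L,$$
and so $\mathbb E|T\setminus S|\le k/2$. It follows that
$$\Lambda(S)=\{x\in W\setminus S:\ p_S(x\in T)\ge1/2\}$$
has at most $k$ elements.

In a ladder, every set containing $S_{i+1}$ contains both $S_i$ and $x_i$. Therefore
$$Z(S_{i+1})\le Z(S_i)\,p_{S_i}(x_i\in T).$$
Thus $Z$ never increases, and it is at least halved at each $i<t$ with $x_i\notin\Lambda(S_i)$. Since $Z(S_1)\le L$ and $Z(S_t)\ge2^{-\beta|W|}$, there are at most $\log L+\beta|W|$ such indices. The last index contributes at most one more. $\square$

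**Proof of Theorem 2:** Represent each of the $m=2n$ halfspaces by an outer normal. Halfspaces with equal normals remain distinct items.

Choose a vector $\xi$ outside the span of every two normals, such that distinct vertices of the arrangement have distinct heights $\langle\xi,\cdot\rangle$. Let $\bar w$ be the orthogonal projection of $w$ onto $\xi^\perp$. Projected normals are nonzero, and two independent normals have independent projections.

*Windows.* Order the normals by the angle of their projections, breaking ties arbitrarily. Build a balanced binary tree on this order. A **window** is the set of normals below one node of the tree. Each normal belongs to $O(\log n)$ windows, so
$$\sum_W|W|=O(n\log n).\tag{2}$$

For an ordered pair $(a,c)$ of independent normals, let $I(a,c)$ be the set of normals $w$ with $\bar w=\alpha\bar a+\gamma\bar c$ for some $\alpha,\gamma>0$. For such $w$, define the real number $\eta(a,c;w)$ by
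$$\alpha a+\gamma c=w+\eta(a,c;w)\,\xi.$$
The set $I(a,c)$ is a cyclic interval in our order, so it is a disjoint union of $O(\log n)$ windows. Fix one such decomposition for each pair.

*The set $D$.* Fix a window $W$ and a sign $\sigma\in\{1,-1\}$. For every pair $(a,c)$ whose decomposition uses $W$, put
$$S_W^\sigma(a,c)=\{w\in W:\ \sigma\,\eta(a,c;w)\ge0\}.$$
These sets form a family of at most $L=m^2$ subsets of $W$. If $|W|>k$, give them the lists from Lemma 1. If $|W|\le k$, give each of them the list $W$.

Whenever $b$ is in the list of $S_W^\sigma(a,c)$ and $a,b,c$ are independent, put the intersection point of their three planes into $D$. There are $O(n^2)$ pairs, $O(\log n)$ windows for each pair, and two signs. Hence $|D|=O(n^2k\log n)$.

*Assigning vertices to windows.* Let $P$ be a polytope in the arrangement and $v$ a vertex of $P$. Choose three halfspaces defining $P$ whose planes contain $v$ and whose normals are independent. Express $\xi$ in this basis. No coefficient is zero, by the choice of $\xi$.

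If the coefficients have the same sign, then $v$ is the highest or lowest vertex of $P$. Set these two vertices aside.

Otherwise, let $b$ be the normal whose coefficient differs in sign from the other two, and call the others $a,c$. Rescaling the equation gives
$$\alpha a+\gamma c=b+\eta\,\xi,\qquad\alpha,\gamma>0,\quad\eta\ne0.$$
Thus $b\in I(a,c)$. Let $W$ be the window containing $b$ in the decomposition of $I(a,c)$, and let $\sigma=-\operatorname{sign}\eta$. Assign $v$ to $(W,\sigma)$, and put $S(v)=S_W^\sigma(a,c)$ and $x(v)=b$. Then $x(v)\in W\setminus S(v)$.

*The assigned vertices form ladders.* Let $v,v'$ be vertices of $P$ assigned to the same $(W,\sigma)$, with $\sigma\langle\xi,v'-v\rangle>0$. Let their chosen normals be $a,b,c$ and $a',b',c'$.

Suppose $y$ is a nonnegative combination of $a,b,c$, and $y'$ is a nonnegative combination of $a',b',c'$. Then $v$ maximizes $\langle y,\cdot\rangle$ on $P$, and $v'$ maximizes $\langle y',\cdot\rangle$. Therefore $\langle y'-y,v'-v\rangle\ge0$. In particular,
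$$y=w+\theta\xi,\quad y'=w+\theta'\xi\quad\Longrightarrow\quad\sigma\theta'\ge\sigma\theta.\tag{3}$$

Both $I(a,c)$ and $I(a',c')$ contain $W$. For $w\in W$, apply (3) with $\theta=\eta(a,c;w)$ and $\theta'=\eta(a',c';w)$. This shows that $S(v)\subseteq S(v')$.

Next apply (3) with $w=y=b$, $\theta=0$ and $\theta'=\eta(a',c';b)$. This shows that $x(v)\in S(v')$.

Consequently, the pairs $(S(v),x(v))$ assigned to $(W,\sigma)$ form a ladder when sorted by $\sigma\langle\xi,v\rangle$.

*Counting.* If an assigned vertex $v$ is outside $D$, then $x(v)$ is missing from the list of $S(v)$. This never happens when $|W|\le k$. When $|W|>k$, Lemma 1 allows $O((|W|/k)\log n)$ such vertices for each sign. Summing by (2) gives $O((n/k)\log^2n)$, in addition to the two vertices set aside. $\square$

**Proof of Corollary 1:** The arrangement has at most $n^3$ vertices, so we may assume $M\le n^3$. By Theorem 2, the number of distinct vertices is
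$$O\!\left(n^2k\log n+M+\frac{Mn}{k}\log^2n\right).$$
Take $k=\sqrt{M\log n/n}$ and note that $M\le\sqrt{Mn^3}$. The second assertion follows from Euler's formula, by which the number of faces of a three-dimensional polytope is at most a constant times its number of vertices. $\square$

### 6.3 Vertices in Higher Dimensions

In a simple arrangement, each vertex can be identified with the set of $d$ hyperplanes through it. A sufficiently small perturbation of the hyperplanes does not change which $d$-sets give the vertices of a given polytope. In this section and the next, we may therefore perturb before counting these $d$-sets.

We assign each distinct vertex to one polytope having it as a vertex. Its $d$ outer normals are taken with respect to that polytope.

We use the following result of Cao, Qi and Wang [10, Theorem 4.1 and Section 2].

> Let $d\ge3$. Take $d$ finite classes of vectors in $\mathbb R^d$ such that any $d$ or fewer of the vectors are linearly independent. Let $A$ be the number of tuples with one vector from each class, and select $F>0$ of these tuples. Then some vector lies in the interior of the cones generated by $\Omega_d(F^d/A^{d-1})$ of the selected tuples.

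**Proof of Theorem 3:** Let $K\ge1$ be the number of distinct vertices. Perturb so that any $d$ hyperplanes have independent normals.

Give each hyperplane one of $d$ colors and one of its two orientations, independently and uniformly. Keep a vertex if its hyperplanes have distinct colors and their orientations agree with its outer normals. A vertex is kept with probability $d!/(2d)^d$, so some outcome keeps $\Omega_d(K)$ vertices.

Since $A\le n^d$, some vector $z$ lies in the interior of the normal cones of $\Omega_d(K^d/n^{d(d-1)})$ kept vertices. Each of these is the unique maximizer of $\langle z,\cdot\rangle$ on its polytope. There are thus at most $M$ of them, which gives $K=O_d(n^{d-1}M^{1/d})$. $\square$

### 6.4 Vertices for Two-Input Hyperplanes

**Proof of Theorem 4:** After positive scaling, every outer normal has one of the forms
$$\pm e_p,\qquad\sigma e_p+\tau z\,e_q\quad(p<q,\ \ \sigma,\tau\in\{1,-1\},\ \ z>0).$$
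Call $z$ the **slope** of the hyperplane. It does not depend on the orientation. Perturb so that different hyperplanes have different slopes. For real $y>0$, let the **rank** $r(y)\in\{0,\dots,n\}$ be the number of slopes that are at most $y$.

List the $d$ outer normals of each vertex in some order. The **type** of the vertex records their coordinates and signs, but not their slopes. There are $O_d(1)$ types, so it suffices to count the vertices of one type.

*The graph of a type.* The type defines a multigraph on $\{1,\dots,d\}$ with $d$ edges, in which $\pm e_p$ is a loop. The normals are independent, so no component has more edges than nodes. Since the totals agree, every component has exactly as many edges as nodes.

Each component $C$ without a loop therefore contains a unique cycle $\Gamma_C$, of length at least two. There are at most $\lfloor d/2\rfloor$ such components.

Traverse $\Gamma_C$ in a fixed direction. For an edge $i$ with ends $p_i<q_i$, put $\epsilon_i=1$ if it is traversed from $p_i$ to $q_i$, and $\epsilon_i=-1$ otherwise. Call a positive vector $(y_i)_{i\in\Gamma_C}$ **balanced** if
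$$\prod_{i\in\Gamma_C}y_i^{\epsilon_i}=1.$$
For a vertex with slopes $z_i$, put
$$\Delta_C=\min_{y\text{ balanced}}\ \max_{i\in\Gamma_C}|r(z_i)-r(y_i)|.$$
Its **scale** on $C$ is the power of two $k_C$ with $k_C\le\max\{1,\Delta_C\}<2k_C$. Thus $1\le k_C\le n$.

Fix the scales on all loop-free components, and put $T=\prod_C(n/k_C)$.

*There are $O_d(n^d/T)$ vertices with these scales.* Consider one cycle, of length $\ell$ and scale $k$. Divide $\{0,\dots,n\}^\ell$ into grid cubes of side $k$, and group the cubes into diagonals in direction $(\epsilon_i)$. There are $O_d((n/k)^{\ell-1})$ diagonals.

On each diagonal, at most one cube contains the rank vector of a balanced $y$. Indeed, moving to a later cube strictly increases every $\epsilon_ir(y_i)$, and hence strictly increases $\prod y_i^{\epsilon_i}$.

The rank vector of our vertex is within distance $2k$ of one of these cubes. This leaves $O_d(kn^{\ell-1})$ choices for the hyperplanes on the cycle. The cycles share no edges, and each remaining edge has at most $n$ choices. Multiplying gives $O_d(n^d/T)$.

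*One polytope has $O_d(T)$ vertices with these scales.* Let $v\ne v'$ be two of them, with normals $a_i,a_i'$ and slopes $z_i,z_i'$. Put $u=v'-v$. Then
$$\langle a_i,u\rangle\le0\le\langle a_i',u\rangle\qquad(1\le i\le d).\tag{4}$$
A loop at $p$ forces $u_p=0$. For any other edge $i$, (4) gives a number $y_i$ in the closed interval between $z_i$ and $z_i'$ with
$$\sigma_iu_{p_i}+\tau_iy_iu_{q_i}=0.\tag{5}$$
It also gives
$$\tau_iu_{q_i}(z_i'-z_i)\ge0.\tag{6}$$

Choose a component $C$ on which $u$ is not identically zero. By (5), $u$ is nonzero at every node of $C$, so $C$ has no loop. Also $y_i=|u_{p_i}|/|u_{q_i}|$, so $y$ is balanced on $\Gamma_C$.

Following (5) along a fixed spanning tree shows that the type determines the signs of $u$ on $C$, up to one common sign. By (6), there are therefore signs $s_i$, depending only on the type, such that the numbers $s_i(z_i'-z_i)$ for $i\in\Gamma_C$ are all nonnegative or all nonpositive. Define
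$$H_C(v)=\sum_{i\in\Gamma_C}s_i\,r(z_i).$$
Since $y_i$ lies between $z_i$ and $z_i'$,
$$|H_C(v')-H_C(v)|=\sum_{i\in\Gamma_C}|r(z_i')-r(z_i)|\ge\Delta_C(v).$$

This sum is also at least 1. Otherwise $z_i=z_i'=y_i$ along the cycle. Its $\ell$ normals, which are supported on $\ell$ coordinates, would then be orthogonal to the nonzero restriction of $u$ to those coordinates. This contradicts their independence.

Hence $|H_C(v')-H_C(v)|\ge k_C$. The vector $(\lfloor H_C(v)/k_C\rfloor)_C$ therefore distinguishes the vertices under consideration. It takes $O_d(T)$ values, as claimed.

*Summing over scales.* The given type and scales account for $O_d(\min\{MT,n^d/T\})$ vertices. Let $j$ be the number of loop-free components. If $j=0$, then $T=1$ and this is $O_d(\sqrt{Mn^d})$.

If $j\ge1$, then $T$ is $n^j$ divided by a power of two, and each value of $T$ arises from $O_d(\log^{j-1}n)$ choices of scales. The sum of $\min\{MT,n^d/T\}$ over the values of $T$ consists of two geometric series and is $O(\sqrt{Mn^d})$. Since $j\le\lfloor d/2\rfloor$, the theorem follows. $\square$

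### 6.5 Upper Bounds on $V$

Let $X\subset\mathbb R^d$ be finite. The **pattern** of a network on $X$ is the restriction of $(h_1,\dots,h_n)$ to $X$. Its **score** is the restriction of $w_0+\sum_jw_jg_j$ to $X$, viewed as a vector in $\mathbb R^X$.

**Lemma 3** *Consider a class of $(d,n,M)$-networks, and let $B\ge0$ and $\kappa\ge1$. Suppose that, for every finite $X$ and every pattern on $X$, the scores of the networks with that pattern lie in a union of at most $2^B$ linear subspaces of dimension at most $\kappa$. Then the class has VC dimension at most*
$$2B+6\kappa+2(d+1)n(\log n+3).$$

**Proof:** Let $X$ be shattered, with $|X|=N$. We may assume $N\ge\max\{\kappa,d+1\}$.

Halfspaces have VC dimension $d+1$. The sets $\{f\ge0\}$, for $f$ in a linear space of dimension at most $\kappa$, have VC dimension at most $\kappa$ [5]. Sauer's lemma [5] and (1) now give
$$N\le(d+1)n\log\frac{\mathrm eN}{d+1}+B+\kappa\log\frac{\mathrm eN}{\kappa}.$$
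For all $z>0$ we have $\log(\mathrm ez)\le z/4+3$, and so $y\log(\mathrm eN/y)\le N/4+3y$. Using this with $y=(d+1)n$ and with $y=\kappa$, we obtain
$$N\le\frac N2+(d+1)n(\log n+3)+B+3\kappa.\qquad\square$$

We also use the Lawrence–Varchenko formula [15], [21].

> Let $P$ be a simple polytope, and fix a linear height function that is nonconstant on each edge. The $d$ facet hyperplanes at a vertex $v$ divide space into $2^d$ cones. Let $Q_v$ be the one whose edges all point upward, and let $\iota(v)$ be the number of edges of $P$ that leave $v$ downward. At every point on none of the facet hyperplanes,
> $$\mathbf 1_P=\sum_v(-1)^{\iota(v)}\mathbf 1_{Q_v}.$$

**Proof of Lemma 2:** Fix $X$ and a pattern on it. Choose $n$ halfspaces realizing the pattern, and enlarge them slightly so that their boundaries avoid $X$. Add the $2d$ hyperplanes of an axis-parallel box containing $X$ in its interior. Small generic translations make the arrangement simple without changing the pattern or the normals.

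Choose a height function that is nonconstant on every line in which hyperplanes of this arrangement intersect. Exactly $d$ hyperplanes pass through each vertex $v$, so $Q_v$ is the same for all polytopes having $v$ as a vertex.

Consider any network with the fixed pattern. On $X$, each of its second-layer nodes is either zero or the indicator of a polytope in the chosen arrangement. That polytope is obtained by intersecting the corresponding halfspaces with the box.

The vertices of these polytopes lie in one set $U$ of the cover. By the formula above, the score lies in the span of the constant function and the functions $\mathbf 1_{Q_v}$ for $v\in U$. Lemma 3 applies with $\kappa=K+1$.

For two-input networks, all normals of the chosen arrangement have at most two nonzero coordinates. $\square$

**Proof of Theorem 5:**

(a) For a fixed pattern there are at most $3^{nM}$ choices of second-layer nodes. Each choice confines the score to a subspace of dimension at most $M+1$. Alternatively, the score is constant on each class of points with equal first-layer outputs. There are at most $R(n,d)$ such classes, so all scores lie in one subspace of that dimension. Apply Lemma 3 in each way.

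(b) Combine Theorem 1 with Lemma 2.

(c) By (a), we may assume $M\le n^3$. Apply Theorem 2 to the $n+6$ planes with $k=\sqrt{M/n}\,\log n$. Then $|D|=O(\sqrt{Mn^3}\log^2n)$, and any $M$ polytopes have at most $y=O(\sqrt{Mn^3}\log n)$ vertices outside $D$. The unions of $D$ with sets of at most $y$ vertices form an $(O(y\log n),|D|+y)$-cover. Apply Lemma 2.

(d), (e) Let $K$ be the vertex bound of Theorem 4 or Theorem 3, respectively. Apply Lemma 2 to the cover by all sets of at most $K$ vertices. $\square$

### 6.6 Lower Bounds on $V$

Here "below" a line means on or below it. An **$(\ell,g,q)$-gadget** consists of at most $\ell$ nonvertical lines in the plane, $q$ points, and fixed output weights $w_0,\dots,w_g$. We require that every labeling of the points is realized by some choice of $g$ second-layer nodes, each a conjunction of conditions of the form "below this line." The empty conjunction has value 1.

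**Lemma 4** *Suppose an $(\ell,g,q)$-gadget exists, and some arrangement of $n_1$ hyperplanes in $\mathbb R^{d-2}$ has at least $r$ regions (take $r=1$ if $d=2$). Then for every integer $t\ge1$, networks with at most $n_1+t\ell$ first-layer nodes and $rg$ second-layer nodes shatter $rtq$ points of $\mathbb R^d$.*

*If the gadget has an OR output, so do these networks. If the $n_1$ hyperplanes are axis-parallel, they are two-input networks.*

**Proof:** Place $t$ copies of the gadget in the plane by the affine maps
$$(u,v)\longmapsto(x,y)=(i+\rho u,\ -i^2-2i\rho u+\rho^2v),\qquad1\le i\le t,$$
where $\rho>0$. These maps preserve the relation "below." In copy $i$, the line $v=\alpha u+\beta$ becomes
$$y=i^2-2ix+\rho\alpha(x-i)+\rho^2\beta.$$

As $\rho\to0$, this line tends to $y=i^2-2ix$, while the points of copy $j$ tend to $(j,-j^2)$. The limiting line passes above the limiting point by $(i-j)^2$. For small $\rho$, every point of each copy is therefore below every line of every other copy.

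Given a labeling of all copies, choose the $g$ nodes separately in each copy. Let the $j$th combined node be the conjunction of the $j$th nodes of all copies. On the points of any one copy it agrees with the node chosen there. Thus $t\ell$ lines and $g$ nodes shatter $tq$ points.

Now take one point in each of $r$ regions in $\mathbb R^{d-2}$, and form the product with these $tq$ planar points. Use a separate group of $g$ nodes for each region, and add the conditions defining that region to their conjunctions. Give every group the weights $w_1,\dots,w_g$, and keep $w_0$. At each point the nodes of all other groups are zero, so the $r$ parts can be labeled independently. $\square$

We need three gadgets.

**Gadget A, with parameters $(1,1,1)$ and OR output.** Take one line and one point strictly above it. The condition "below the line" rejects the point, and the empty conjunction accepts it.

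**Gadget B, with parameters $(2s+2,4s^2,s^2)$.** Take the lines $v+u=i$ and $v-u=j$ for $0\le i,j\le s$. For $1\le i,j\le s$, let $p_{ij}$ be the point with $v+u=i-\frac12$ and $v-u=j-\frac12$. Put
$$E_{i,j}=\mathbf 1[v+u\le i]\,\mathbf 1[v-u\le j].$$
For each $p_{ij}$ use four nodes, with the fixed weights shown in
$$E_{i,j}-E_{i',j}-E_{i,j-1}+E_{i',j-1}.$$
If $i'=i-1$, this expression is 1 at $p_{ij}$ and 0 at the other points. If $i'=i$, it vanishes. With $w_0=-\frac12$, every labeling is realized.

**Gadget C, with parameters $(2s,q,q)$ and OR output.** We use the theorem of Balogh, Regev, Smyth, Steiger and Szegedy [8] in the following form.

> There is an absolute constant $C_0$ such that, for every $s\ge1$, some continuous piecewise linear function $F:\mathbb R\to\mathbb R$ has its graph on at most $s$ lines and has $q\ge s^2/2^{C_0\sqrt{\log(2s)}}$ maximal linear pieces.

Each breakpoint is a crossing of two lines, so $q\le\binom s2+1\le s^2$.

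Take these lines and their translates upward by a small $\gamma>0$. Choose $u_j$ in the interior of the interval of the $j$th piece, and take the points $(u_j,F(u_j)+\gamma/2)$.

For each piece, choose either its line or the translate. Consecutive pieces have different slopes. For small $\gamma$, consecutive chosen lines therefore cross near the original breakpoints and define a continuous function $\widetilde F$ with $q$ pieces. The $j$th point is below its graph exactly when the translate was chosen for the $j$th piece.

It remains to write the region below $\widetilde F$ as a union of $q$ conjunctions. Let its pieces be the affine functions $f_j$ on the intervals $I_j$. Let $A_j$ be the set of those $f_i$ that satisfy $f_i\ge f_j$ on $I_j$. We claim that
$$\widetilde F=\max_j\min_{f\in A_j}f.\tag{7}$$
The $j$th minimum equals $\widetilde F$ on $I_j$. So it suffices to find, for each $x\notin I_j$, some $f\in A_j$ with $f(x)\le\widetilde F(x)$.

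By symmetry, let $x$ lie beyond the right endpoint $b$ of $I_j$. If $f_j(x)\le\widetilde F(x)$, take $f=f_j$. Otherwise, the affine function $c$ that agrees with $\widetilde F$ at $b$ and $x$ has smaller slope than $f_j$.

Some piece $f$ meets $c$ in $[b,x]$ and has slope at most that of $c$. Indeed, either the piece starting at $b$ qualifies, or the graph rises above $c$ and we take the piece on which it first returns. Then $f(x)\le c(x)=\widetilde F(x)$, and $f\ge c\ge f_j$ to the left of $b$. Thus $f\in A_j$, which proves (7).

**Proof of Theorem 6:** Reserve at most $\lfloor n/2\rfloor$ hyperplanes to form $G$ regions in $\mathbb R^{d-2}$. For two-input networks, use $\lfloor n/(2d)\rfloor$ hyperplanes perpendicular to each coordinate axis of $\mathbb R^{d-2}$, which gives the stated value of $G$.

Lemma 4 with Gadget A, $t=\lceil n/2\rceil$ and $r=\min\{M,G\}$ gives
$$V^\vee\ge\frac n2\min\{M,G\}.$$
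This proves the assertion for $M\le G$. The right side is at least $nM/8$ if $M\le4G$. It is at least $n^2G/16$ if $M>4G$ and $n<8$.

It remains to treat $M>4G$ and $n\ge8$. Put
$$s=\left\lfloor\min\left\{\sqrt{\frac M{4G}},\ \frac n8\right\}\right\rfloor,\qquad t=\left\lfloor\frac n{8s}\right\rfloor,\qquad r=G.$$
Then $s,t\ge1$, $t(2s+2)\le n/2$ and $4s^2G\le M$. Lemma 4 with Gadget B gives
$$V\ge Gts^2\ge\frac{Gns}{16}\ge\min\left\{\frac{n\sqrt{MG}}{64},\ \frac{n^2G}{256}\right\}\ge\frac{\Psi}{256}.$$

Gadget C needs no more lines or nodes than Gadget B. With the same $s,t,r$, it gives
$$V^\vee\ge Gtq\ge\frac{\Psi}{256\cdot2^{C_0\sqrt{\log n}}}.\qquad\square$$
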